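# A Barrier to Global Convergence and the Sharp Local Rate of a Smoothing Newton-Like Method for Convex Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the convergence results for the smoothing Newton-like method of Yang, Chen and Tong can be carried when the inequalities are convex. For every $\varepsilon>0$ we describe the unit ball by two strongly convex quadratic inequalities, so that iterates starting at distance at least $3\varepsilon$ from the ball never come closer than $\varepsilon$. This holds for all solutions of the Newton equations, all even Chen–Mangasarian kernels, all choices of the smoothing parameters and all step sizes in $[0,1]$. For the original algorithm, with convex inequalities and locally Lipschitz gradients, the residual can tend to zero only if every inequality becomes active. If the constraint Jacobian has full row rank at the iterates and at an accumulation point, then the errors satisfy $e_{k+1}=O(e_k^2\ln\ln(1/e_k))$. For every choice of the parameters, we construct an example that attains this bound.

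**AMS subject classifications:** 65K05, 65H10, 90C30

**Key words:** Systems of equalities and inequalities, smoothing Newton method, convex feasibility, failure of global convergence, sharp convergence rate.

## 1. Introduction

In this paper, we prove lower bounds for smoothing Newton-like methods applied to the system

$$
\begin{cases}c_i(x)=0,& i\in E=\{1,\dots,m_e\},\\ c_i(x)\le 0,& i\in I=\{m_e+1,\dots,m\},\end{cases}\tag{1.1}
$$

where $c=(c_1,\dots,c_m)^T:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and $m\le n$. We suppose that $I$ and the solution set $S$ are nonempty.

Robinson's Newton method [2] solves a subproblem with linearized inequalities at every step. Burke and Han [3] and Dennis, El-Alem and Williamson [4] minimize a measure of the constraint violation. Yang, Chen and Tong [1] proposed an iteration that costs one linear system and one line search. They write each inequality as $\max\{0,c_i(x)\}=0$, smooth it as in Chen and Mangasarian [5], and apply the scheme of Qi, Sun and Zhou [6]. Under boundedness and rank hypotheses, they state that accumulation points are solutions [1, Theorem 4.2] and that convergence is Q-quadratic [1, Theorem 4.3].

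A related regularized method is due to Huang, Zhang and Wu [7]. More recently, Dai et al. [8] obtained polynomial complexity for a smoothing Newton method for symmetric cone programs. Their method smooths complementarity conditions, and our lower bounds do not concern it.

Powell [9] showed that Newton's method with a line search can converge to a nonstationary point; see also Byrd, Marazzi and Nocedal [10]. Jarre and Toint [11] gave strictly convex minimization examples for particular line searches. The closest precedent for our first result is the example of Wächter and Biegler [12]. It has a nonconvex constraint and defeats a whole class of interior methods, and we borrow its idea of a region that no admissible step can leave. Our example is strongly convex, and its failing starting points include everything outside a small neighborhood of $S$.

Our results are as follows. In (b) and (c), the inequalities are convex, $c'$ is locally Lipschitz, and $c'$ has rank $m$ at the iterates.

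**(a) A barrier for a class of methods.** On a strictly feasible system of two convex quadratic inequalities, no choice of even kernel, smoothing parameters and step sizes in $[0,1]$ lets the Newton iterates approach $S$ from outside a prescribed neighborhood (Theorem 5.1). After a scaling of the constraints, the barrier also stops certain regularized and inexact variants (Theorem 5.2). The example disproves [1, Theorem 4.2] when its rank hypothesis is imposed at the iterates (Theorem 5.3). If that hypothesis is imposed at every point, the theorem is vacuous.

**(b) The systems that the algorithm can solve.** The residual in [1] can tend to zero only if $c(x^k)\to0$, so that all inequalities become active (Theorem 4.1). Deciding whether any starting point and parameters lead to success is NP-hard, even for convex quadratic systems with a known strictly feasible point (Corollary 4.1).

**(c) The sharp local rate.** The rank hypothesis of [1, Theorem 4.3] never holds (Lemma 2.2). We replace it by full rank of $c'$ at an accumulation point and prove $e_{k+1}=O(e_k^2\ln\ln(1/e_k))$ for the errors (Theorem 4.2). The extra factor cannot be reduced (Theorem 5.4). On a half-disc, no run converges Q-quadratically to a solution (Theorem 5.5).

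Section 2 studies the Newton map of the smoothing function, and Section 3 describes the methods. Section 4 contains the convergence analysis. Section 5 gives the lower bounds and our conclusions.

We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{0,t\}$, and $J^\dagger$ for the Moore–Penrose inverse of $J$. The letter $C$ denotes positive constants that are independent of $k$ and may change from line to line. The relation $\asymp$ means that the ratio of the two sides lies between two such constants.

## 2. The smoothing function and its Newton map

Let $\rho$ be a probability density on $\mathbb R$ with $\int|s|\rho(s)\,ds<\infty$. Put

$$
f(t)=\int_{-\infty}^{\infty}(t-s)_+\rho(s)\,ds,\qquad \phi(u,\omega)=u f(\omega/u)\quad(u>0),
$$

and extend $\phi$ by $\phi(0,\omega)=\omega_+$ and $\phi(-u,\omega)=\phi(u,\omega)$. Then $f'(t)=\int_{-\infty}^t\rho(s)\,ds$. We call $\rho$ a *kernel* if $f'(t)>0$ for all $t>0$, which holds whenever $\rho$ is even. The logistic kernel used in [1] gives $f(t)=\ln(1+e^t)$.

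For $z=(u,x)$, define

$$
H(z)=\begin{pmatrix}u\\ c_E(x)\\ \big(\phi(u,c_i(x))\big)_{i\in I}\end{pmatrix},\qquad \psi(z)=\|H(z)\|^2 .
$$

The zero set of $H$ is $\{0\}\times S$. Where $f'(t)>0$, the Newton map of $f$ is

$$
N(t)=t-\frac{f(t)}{f'(t)}=\frac{\int_{-\infty}^t s\rho(s)\,ds}{\int_{-\infty}^t\rho(s)\,ds}.\tag{2.1}
$$

**Lemma 2.1.** *The function $N$ is nondecreasing. If $u>0$ and $f'(c_i(x)/u)>0$ for all $i\in I$, then the Newton equation*

$$
H(z)+H'(z)\Delta z=(v,0)\tag{2.2}
$$

*is equivalent to*

$$
\Delta u=v-u,\qquad c(x)+c'(x)\Delta x=r,\qquad r_i=\begin{cases}0,&i\in E,\\ vN(c_i(x)/u),&i\in I.\end{cases}\tag{2.3}
$$

*Proof.* By (2.1), $N(t)$ is the mean of $\rho$ conditioned on $(-\infty,t]$. For $t'>t$, the value $N(t')$ is therefore a convex combination of $N(t)\le t$ and a number in $[t,t']$. Hence $N(t')\ge N(t)$.

The first row of (2.2) gives $\Delta u=v-u$, and the rows in $E$ are immediate. For $i\in I$ and $t=c_i(x)/u$, the row reads

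$$
uf(t)+\big(f(t)-tf'(t)\big)(v-u)+f'(t)\nabla c_i(x)^T\Delta x=0 .
$$

Division by $f'(t)$ gives (2.3). □

The local theorem of [1] assumes that every matrix in Clarke's generalized Jacobian $\partial H(z^*)$ has rank $m+1$. This is impossible.

**Lemma 2.2.** *If $H(z^*)=0$, then $\partial H(z^*)$ contains a matrix of rank at most $m$.*

*Proof.* Fix $i\in I$. For $u>0$ and $t=c_i(x)/u$, the corresponding row of $H'(z)$ is

$$
\Big(-\int_{-\infty}^t s\rho(s)\,ds,\ \ f'(t)\nabla c_i(x)^T\Big).
$$

If $\nabla c_i(x^*)=0$, take $x^j=x^*$ and $u_j\downarrow0$. This row is then a multiple of the first row. Otherwise there are points $x^j\to x^*$ with $c_i(x^j)<0$. Choose $u_j\downarrow0$ with $c_i(x^j)/u_j\to-\infty$, so that the row tends to zero. In both cases the matrices $H'(u_j,x^j)$ are bounded, and any accumulation point has the required property. □

We call a kernel *light-tailed* if it is even and positive, and there is $K\ge1$ with $f(t)/f'(t)\le K$ for all $t\le0$. For such a kernel, define

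$$
\nu_0=0,\qquad \nu_{k+1}=-N(-\nu_k).
$$

This sequence will determine the local rate.

**Lemma 2.3.** *For a light-tailed kernel and all $t\in\mathbb R$,*

$$
\min\{t,0\}-K\le N(t)<\min\{t,0\},\qquad t_+\le f(t)\le t_++K/2.\tag{2.4}
$$

*Moreover, $\nu_k<\nu_{k+1}\le\nu_k+K$ and $\nu_k\to\infty$. The logistic kernel is light-tailed and has $k\le\nu_k\le2k\ln2$.*

*Proof.* The two expressions in (2.1) give $N(t)<t$ and $N(t)<0$. The lower bound on $N$ is the definition of $K$ for $t\le0$, and follows from monotonicity for $t>0$. Jensen's inequality gives $f(t)\ge t_+$. Since $0\le f'\le1$, we have $f(t)\le t_++f(0)$, and $f(0)\le Kf'(0)=K/2$.

The bounds on $\nu_{k+1}$ follow from (2.4). The sequence is unbounded because the continuous map $N$ has no fixed point.

For the logistic kernel, $f/f'=(1+y)\ln(1+y)/y$ with $y=e^t$. Its derivative in $y$ is $(y-\ln(1+y))/y^2>0$. It therefore increases from $1$ to $2\ln2$ on $0<y\le1$. □

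## 3. Smoothing Newton-like methods

Our first lower bound applies to the following class.

**Definition 3.1.** A *smoothing Newton sequence* is a finite or infinite sequence $z^k=(u_k,x^k)$ with $u_k>0$ and

$$
x^{k+1}=x^k+\lambda_k\Delta x^k,\qquad 0\le\lambda_k\le1,
$$

where $\Delta z^k$ is any solution of (2.2) at $z^k$ for some $v=v_k\ge0$. The kernel and the numbers $u_k,v_k,\lambda_k$ may be chosen anew at every step, with full knowledge of the problem.

We state the algorithm of [1] for any fixed light-tailed kernel. The original algorithm is the logistic case.

**Algorithm 3.1** (Yang, Chen and Tong [1]).

*Step 0.* Choose $\delta,\gamma\in(0,1)$, $\sigma\in(0,1/2)$ and $\bar u>0$ with $\kappa:=\gamma\bar u<1$. Put $\alpha=2\sigma(1-\kappa)$, $z^0=(\bar u,x^0)$ and $k=0$.

*Step 1.* Put $v_k=\kappa\min\{1,\psi(z^k)\}$. Let $\Delta z^k$ be the minimum-norm solution of (2.2) at $z^k$ with $v=v_k$.

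*Step 2.* Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with

$$
\psi(z^k+\lambda\Delta z^k)\le(1-\alpha\lambda)\psi(z^k).\tag{3.1}
$$

*Step 3.* Put $z^{k+1}=z^k+\lambda_k\Delta z^k$, increase $k$ by one, and return to Step 1.

Since $f'>0$, the matrix $H'(z^k)$ has rank $m+1$ exactly when $c'(x^k)$ has rank $m$. In that case Lemma 2.1 gives

$$
\Delta x^k=c'(x^k)^\dagger\big(r^k-c(x^k)\big),\tag{3.2}
$$

where $r^k$ is the vector in (2.3). A *run* is an infinite sequence generated by Algorithm 3.1 with this rank condition at every iterate. We recall the following facts from [1, Section 3].

**Lemma 3.1.** *As long as $c'(x^k)$ has rank $m$, the iteration is well defined, and*

$$
0<v_k\le u_{k+1}\le u_k,\qquad \psi'(z^k)\Delta z^k\le-2(1-\kappa)\psi(z^k).
$$

*Proof.* By (2.2), $\psi'(z^k)\Delta z^k=-2\psi(z^k)+2u_kv_k$. Since $u_k\le\psi(z^k)^{1/2}$, we have $u_kv_k\le\kappa\psi(z^k)$. This proves the second assertion and shows that Step 2 terminates.

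Initially $0<v_0\le u_0$. If $0<v_k\le u_k$, then $u_{k+1}=(1-\lambda_k)u_k+\lambda_kv_k\in[v_k,u_k]$. Also $0<v_{k+1}\le v_k$ by (3.1), which completes the induction. □

**Remark 3.1.** Theorem 4.2 of [1] assumes that $\{z:u\ge0,\ \psi(z)\le\psi(z^0)\}$ is bounded and that $H'(z^k)$ has full row rank. If the rank condition were required at all points with $u>0$, the two hypotheses would be incompatible. Indeed, $S$ would be compact and $c$ would be an open map. Any $c_i$ with $i\in I$ could then be decreased while all other constraint values stay fixed, so it would have no minimum on $S$. We therefore read the condition as one on the iterates.

## 4. Convergence analysis

The following hypothesis is in force throughout this section. The equalities may be nonlinear.

**Assumption 4.1.** The kernel is light-tailed, $c'$ is locally Lipschitz, and $c_i$ is convex for every $i\in I$.

For the iterates of Algorithm 3.1, put

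$$
h_k=\|H(z^k)\|,\qquad w_k=u_k+\|c(x^k)\|,\qquad s_i^k=\frac{(-c_i(x^k))_+}{u_k},\qquad a_k=1+\max_{i\in I}s_i^k .
$$

Thus $s_i^k$ is the slack of the $i$th inequality in units of the smoothing parameter. It can grow only slowly.

**Lemma 4.1.** *For $i\in I$, we have $s_i^{k+1}\le s_i^k+K\lambda_k$ and*

$$
s_i^k\le s_i^0+\frac{2K}{\alpha}\ln\frac{h_0}{h_k}.\tag{4.1}
$$

*If $\lambda_k=1$, then also $s_i^{k+1}\le-N(-s_i^k)$.*

*Proof.* Convexity, Lemma 2.1 and (2.4) give

$$
\begin{aligned}
c_i(x^{k+1})&\ge(1-\lambda_k)c_i(x^k)+\lambda_kv_kN(-s_i^k)\\
&\ge-(1-\lambda_k)u_ks_i^k-\lambda_kv_k(s_i^k+K)\\
&=-u_{k+1}s_i^k-K\lambda_kv_k .
\end{aligned}
$$

The first assertion follows from $v_k\le u_{k+1}$. The last follows from the first line, since $u_{k+1}=v_k$ when $\lambda_k=1$. Finally, (3.1) gives $\alpha\sum_{j<k}\lambda_j\le2\ln(h_0/h_k)$, which proves (4.1). □

**Lemma 4.2.** *Let $c(x^*)=0$ and $\operatorname{rank}c'(x^*)=m$. There is $\eta>0$, depending only on $c,x^*,K,\sigma$, with the following property. If*

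$$
\|x^j-x^*\|\le\eta,\qquad a_j^2h_j\le\eta,
$$

*then for all $k\ge j$ the rank condition holds, $\lambda_k=1$, and*

$$
h_{k+1}\le Ca_k^2h_k^2,\qquad w_{k+1}\le Ca_kw_k^2.\tag{4.2}
$$

*The iterates converge to a point $\hat z=(0,\hat x)$ with $c(\hat x)=0$. For large $k$, we have $\|z^k-\hat z\|\asymp w_k$ and $\ln(1/w_k)\asymp2^k$.*

*Proof.* Choose a closed ball $U$ about $x^*$ on which $c'$ is Lipschitz, has rank $m$, and has a bounded Moore–Penrose inverse. Put $\theta_k=a_k^2h_k$. Suppose that $x^k$ lies in the concentric ball of half the radius and that $\theta_k\le\eta\le1$. Then $v_k\le h_k^2$, and (2.4) gives

$$
h_k\le Cw_k,\qquad w_k\le Ca_kh_k,\qquad \|r^k\|\le Ca_kh_k^2\le Ch_k .\tag{4.3}
$$

By (3.2), $\|\Delta x^k\|\le Cw_k\le C\theta_k$. For small $\eta$ the full step therefore stays in $U$, and

$$
\|c(x^k+\Delta x^k)-r^k\|\le Cw_k^2.\tag{4.4}
$$

Now $r_i^k=0$ on $E$, $r_i^k<0$ on $I$, and $\phi(v_k,\omega)\le\omega_++Kv_k/2$. Hence

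$$
\|H(z^k+\Delta z^k)\|\le Cw_k^2\le Ca_k^2h_k^2=C\theta_kh_k .
$$

Since $1-\alpha>1-2\sigma>0$, the full step is accepted when $\eta$ is small. This proves the first estimate in (4.2). The second follows from (4.3) and (4.4).

Lemma 4.1 gives $a_{k+1}\le(1+K)a_k$. Consequently

$$
\theta_{k+1}\le C\theta_k^2,\qquad w_{k+1}\le C\theta_kw_k .
$$

All constants so far depend only on $c,x^*,K$. For small $\eta$, both $\theta_k$ and $w_k$ are at least halved, and the total length of the steps from $x^j$ is at most $C\eta$. By induction, our suppositions hold for all $k\ge j$.

Thus $x^k$ converges to a zero $\hat x$ of $c$, and $\|x^k-\hat x\|\le C\sum_{l\ge k}w_l\le Cw_k$. Lipschitz continuity gives the reverse bound $w_k\le C\|z^k-\hat z\|$. Finally, $\ln(1/w_k)\asymp2^k$ follows from

$$
u_k\le w_k\le C\theta_k,\qquad u_{k+1}\ge\kappa u_k^2,\qquad \theta_{k+1}\le C\theta_k^2.\qquad\square
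$$

The next theorem shows that success depends on the equations $c(x)=0$, and not merely on (1.1).

**Theorem 4.1.** *Suppose that Assumption 4.1 holds.*

*(i) If $h_k\to0$ along a run, then $c(x^k)\to0$. In particular, if $c(x)=0$ has no solution, then every bounded run has $\inf_kh_k>0$.*

*(ii) Let $c(x^*)=0$ and $\operatorname{rank}c'(x^*)=m$, and fix $\sigma$. If $\bar u$ is sufficiently small and $\|x^0-x^*\|\le\bar u$, then Algorithm 3.1 generates a run with $h_k\to0$.*

*(iii) Let $S$ be compact. Fix $\sigma$ and $x^0$, and put $V=\{i\in I:c_i(x^0)\ge0\}$. Suppose that no point of $S$ makes all inequalities in $V$ active. Then there is $d>0$ such that, for all sufficiently small $\bar u$, every run from $x^0$ satisfies $\operatorname{dist}(x^k,S)\ge d$ for all $k$.*

*Proof.* (i) We have $|c_i(x^k)|\le a_kh_k$ for every $i$, and $a_kh_k\to0$ by (4.1).

(ii) As $\bar u\to0$, we have $a_0=O(1)$ and $h_0=O(\bar u)$. Thus Lemma 4.2 applies with $j=0$.

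(iii) By compactness, there are $d,\zeta>0$ such that $\min_{i\in V}c_i(x)\le-\zeta$ whenever $\operatorname{dist}(x,S)<d$. For $i\in V$ we have $s_i^0=0$. The function $u(1+\ln(h_0/u))$ increases on $(0,h_0]$, and $u_k\le\min\{\bar u,h_k\}$. Hence (4.1) gives

$$
c_i(x^k)\ge-\frac{2K}{\alpha}u_k\ln\frac{h_0}{u_k}\ge-\frac{2K}{\alpha}\bar u\Big(1+\ln\frac{h_0}{\bar u}\Big).
$$

As $\bar u\to0$, the number $h_0$ stays bounded and $\alpha\to2\sigma$. The right side therefore exceeds $-\zeta$ for small $\bar u$. □

For example, consider $\|x\|^2\le1$, $x_1\le4/5$, $x_2\le4/5$ in $\mathbb R^3$. This system is strictly feasible and has no redundant constraint. Its three constraints are never active together, so no run has $h_k\to0$.

**Corollary 4.1.** *It is NP-hard to decide whether some starting point and parameters give a run with $h_k\to0$. This holds even for $n$ convex quadratic inequalities in $n$ variables, with $S$ compact and the origin strictly feasible.*

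*Proof.* Given positive integers $b_1,\dots,b_{n-1}$, consider

$$
x_i^2-1\le0\quad(i<n),\qquad 4\Big(\sum_{i<n}b_ix_i\Big)^2+x_n^2-1\le0 .
$$

Every run is bounded, because $c_i(x^k)\le h_0$. All constraints are active exactly when $x\in\{\pm1\}^n$ and $\sum_{i<n}b_ix_i=0$, and the Jacobian is nonsingular at such points. By Theorem 4.1(i) and (ii), the question is equivalent to PARTITION, which is NP-complete [13]. □

We now give a replacement for the two convergence theorems of [1].

**Theorem 4.2.** *Suppose that Assumption 4.1 holds. Let $z^*=(u^*,x^*)$ be an accumulation point of a run, with $\operatorname{rank}c'(x^*)=m$, and put $e_k=\|z^k-z^*\|$. Then $z^k\to z^*$, $u^*=0$ and $c(x^*)=0$. For large $k$, we have $\lambda_k=1$, $a_k=O(\nu_k)$, $e_k\asymp w_k$, and*

$$
e_{k+1}\le C\nu_ke_k^2,\qquad h_{k+1}\le C\nu_k^2h_k^2,\qquad \ln(1/e_k)\asymp2^k.\tag{4.5}
$$

*For the logistic kernel, $\nu_k\asymp\ln\ln(1/e_k)$, and hence*

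$$
e_{k+1}=O\big(e_k^2\ln\ln(1/e_k)\big).\tag{4.6}
$$

*Proof.* Suppose that the decreasing sequence $h_k$ has a positive limit. Then $u^*>0$, because $u_k\ge v_k$. Near $z^*$, the function $\psi$ is continuously differentiable and the directions $\Delta z^k$ are bounded. By Lemma 3.1,

$$
\psi(z^k+\lambda\Delta z^k)\le\big(1-2(1-\kappa)\lambda\big)\psi(z^k)+o(\lambda),
$$

uniformly for $z^k$ near $z^*$. Thus $\lambda_k$ is bounded away from zero along a subsequence. Then (3.1) forces $h_k\to0$, a contradiction.

Hence $h_k\to0$ and $u^*=0$. Theorem 4.1(i) gives $c(x^*)=0$, and (4.1) gives $a_k^2h_k\to0$. Lemma 4.2 therefore applies at some index $j$, and its limit $\hat z$ must be $z^*$.

Choose $l$ with $\nu_l\ge\max_is_i^j$. The last assertion of Lemma 4.1 and the monotonicity of $N$ give

$$
s_i^k\le\nu_{l+k-j}\le\nu_k+Kl\qquad(k\ge j).
$$

Thus $a_k=O(\nu_k)$. The remaining assertions follow from Lemmas 4.2 and 2.3. □

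**Remark 4.1.** For a single convex inequality, every accumulation point $x^*$ of a run is feasible. If $\nabla c_1(x^*)\ne0$, this follows from Theorem 4.2, and otherwise $x^*$ minimizes $c_1$. The two inequalities in the next example are therefore the fewest possible.

## 5. Lower bounds

We begin with global convergence. Let $n\ge2$, $\varepsilon>0$, $M>0$ and $q=(\varepsilon,0,\dots,0)^T$. Put $g(x)=\|x-q\|^2-(1+2\varepsilon)^2$, and consider

$$
c_1(x)=M(\|x\|^2-1)\le0,\qquad c_2(x)=c_1(x)+Mg(x)\le0.\tag{5.1}
$$

Both functions are strongly convex quadratics. Since $g<0$ on the closed unit ball, that ball is the solution set. The origin is strictly feasible. At a feasible point only $c_1$ can be active, and its gradient is then nonzero. The Jacobian has rank two off the line $\mathbb Rq$, and all level sets of $\psi$ are bounded.

**Theorem 5.1.** *Every smoothing Newton sequence for (5.1) with $\|x^0\|\ge1+3\varepsilon$ satisfies $\|x^k\|\ge1+\varepsilon$ for all $k$.*

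*Proof.* We have $g(x^0)\ge0$, and $g(x)\ge0$ implies $\|x\|\ge1+\varepsilon$. Suppose that $g(x^k)\ge0$. Then $c_2(x^k)\ge c_1(x^k)>0$, so Lemma 2.1 applies. Subtracting its two constraint equations gives

$$
M\big(g(x^k)+\nabla g(x^k)^T\Delta x^k\big)=v_k\Big[N\Big(\frac{c_2(x^k)}{u_k}\Big)-N\Big(\frac{c_1(x^k)}{u_k}\Big)\Big]\ge0 .
$$

By convexity,

$$
g(x^{k+1})\ge(1-\lambda_k)g(x^k)+\lambda_k\big(g(x^k)+\nabla g(x^k)^T\Delta x^k\big)\ge0 .
$$

The result follows by induction. □

**Remark 5.1.** The induction uses only that $c_2-c_1$ is convex and that $c_1>0$ wherever $c_2\ge c_1$. The failure therefore persists under small changes of all coefficients in (5.1). More generally, take any inequality $c_1\le0$ and any differentiable convex $g$ that is negative on its solution set. After the redundant inequality $c_1+g\le0$ is added, no smoothing Newton sequence can enter $\{g<0\}$ from outside.

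For large $M$, the barrier does not depend on the special form (2.3).

**Theorem 5.2.** *Fix $\varepsilon,\Theta,\bar u>0$ and $\ell_1,\ell_2\in\mathbb R^n$. The following holds for (5.1) when $M$ is sufficiently large. Let $u_k,v_k\in[0,\bar u]$, $\lambda_k\in[0,1]$, and*

$$
u_{k+1}=u_k+\lambda_k(v_k-u_k),\qquad x^{k+1}=x^k+\lambda_kd^k .
$$

*Suppose that, whenever $\min\{c_1(x^k),c_2(x^k)\}\ge\Theta$,*

$$
\big|c_i(x^k)+\nabla c_i(x^k)^Td^k+\ell_i^T(v_kx^k+u_kd^k)\big|\le\Theta,\qquad i=1,2.\tag{5.2}
$$

*Then $\|x^0\|\ge1+4\varepsilon$ implies $\|x^k\|\ge1+\varepsilon/2$ for all $k$.*

*Proof.* Put

$$
\ell=\ell_2-\ell_1,\qquad G(u,x)=Mg(x)+u\ell^Tx,\qquad D=2\Theta+\bar u^2\|\ell\|^2/4 .
$$

For sufficiently large $M\ge1$ and all $u\in[0,\bar u]$, three statements hold.

1. If $\|x\|\ge1+4\varepsilon$, then $G(u,x)\ge0$, because $g(x)\ge\varepsilon\|x\|$ there.
2. If $G(u,x)\ge-D$, then $\|x\|>1+\varepsilon/2$, because $g$ has a negative maximum on the closed ball of that radius.
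3. If $G(u,x)\ge-D$, then $c_1(x),c_2(x)\ge\Theta$. Indeed, statement 2 gives $c_1(x)\ge M\varepsilon\|x\|/2$, and $c_2(x)\ge c_1(x)-D-\bar u\|\ell\|\|x\|$.

Suppose that $G(z^k)\ge-D$. By statement 3 and (5.2), the linearization of $G$ at $z^k$ has value at least $-2\Theta$ at $(v_k,x^k+d^k)$. Since $G$ is quadratic,

$$
\begin{aligned}
G(z^{k+1})&\ge(1-\lambda_k)G(z^k)-2\lambda_k\Theta+\lambda_k^2\big(M\|d^k\|^2+(v_k-u_k)\ell^Td^k\big)\\
&\ge-(1-\lambda_k)D-2\lambda_k\Theta-\lambda_k^2\frac{\bar u^2\|\ell\|^2}{4M}\ \ge\ -D .
\end{aligned}
$$

Statement 1 starts the induction, and statement 2 gives the conclusion. □

**Remark 5.2.** Condition (5.2) covers Newton's method for the regularized rows $\phi(u,c_i(x))+u\ell_i^Tx$ when the kernel is even and compactly supported, since then $f(t)=t$ for large $t$. Regularization of this kind is used in [7], whose convergence theory has additional nonsingularity hypotheses.

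With $\ell_i=0$, the condition covers the semismooth Newton method for $(c_i(x))_+=0$, including inexact solves with bounded residual. It also covers Jacobian smoothing directions as in [14], for a fixed even kernel and bounded $u$. There $c_i+\nabla c_i^Td=-ut(1-f'(t))/f'(t)$ with $t=c_i/u>0$, and this is at most $2u\int|s|\rho(s)\,ds$ in absolute value.

To contradict [1, Theorem 4.2], we must also verify its rank hypothesis.

**Theorem 5.3.** *Let $n=2$ and $M\ge1/\varepsilon$. Apply Algorithm 3.1 to (5.1) with the logistic kernel and any admissible parameters. For almost every $x^0$ with $\|x^0\|\ge1+3\varepsilon$, it generates a bounded infinite sequence with $H'(z^k)$ nonsingular for every $k$. No accumulation point of $\{x^k\}$ is feasible.*

*Proof.* By Theorem 5.1 and the boundedness of the level sets, it suffices to show that the iterates almost never meet the axis $x_2=0$. Until they do, $c_1(x^k)\ge2M\varepsilon\ge2$, so $v_k=\kappa$. The possible pairs $(u_k,\lambda_k)$ therefore lie in a countable set that does not depend on $x^0$.

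Fix such a pair $(u,\lambda)$. The functions $r_i(x)=\kappa N(c_i(x)/u)$ are real analytic, negative and bounded on $\mathbb R^2$, and they tend to zero at infinity. For $x_2\ne0$, solving (2.3) gives

$$
\Delta x_1=-x_1-2-\frac{3\varepsilon}{2}+\frac{2r_1-r_2}{2M\varepsilon},\qquad \Delta x_2=\frac{Q}{x_2},\qquad Q=\frac{r_1-c_1}{2M}-x_1\Delta x_1 .
$$

The step is thus the map $T(x)=(P,\ x_2+\lambda Q/x_2)$, where $P=x_1+\lambda\Delta x_1$ and $Q$ are analytic on $\mathbb R^2$. Direct differentiation gives

$$
\lim_{x_2\to0}x_2^2\det T'(x)=-\lambda\,Q(x_1,0)\,\frac{\partial P}{\partial x_1}(x_1,0).\tag{5.3}
$$

As $|x_1|\to\infty$, we have $Q(x_1,0)=x_1^2/2+O(|x_1|)$, so $Q(\cdot,0)$ is not identically zero. Also $P(\cdot,0)$ is not constant. For $\lambda<1$ it is unbounded. For $\lambda=1$, the function $2r_1-r_2$ tends to zero at infinity, but equals $r_1<0$ at the points of the axis where $g=0$.

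By analyticity, the right side of (5.3) is not identically zero. Hence $\det T'$ vanishes only on a null subset of each open half-plane. By the inverse function theorem, preimages of null sets under $T$ are null. There are countably many finite compositions of these maps, so the starting points that ever reach the axis form a null set. □

We turn to the local rate. Both upper bounds in (4.5) are attained.

**Theorem 5.4.** *Fix a light-tailed kernel and any admissible parameters. There are two convex inequalities in $\mathbb R^2$, with Lipschitz gradients and bounded level sets of $\psi$, and a run satisfying the hypotheses of Theorem 4.2, such that for all large $k$ of one parity*

$$
e_{k+1}\ge C^{-1}\nu_ke_k^2,\qquad h_k\ge C^{-1}\nu_{k-1}^2h_{k-1}^2 .
$$

*In particular, the factor $\ln\ln(1/e_k)$ in (4.6) cannot be replaced by one of smaller order.*

*Proof.* We use the following observation twice. Adding to $c_2$ a nonnegative $C^1$ function that vanishes at $x^0,\dots,x^j$ does not change $z^0,\dots,z^j$. Its gradient also vanishes at these points, so the directions are unchanged. The accepted steps keep their values of $\psi$, and the rejected steps remain rejected because $\psi$ can only increase.

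*Construction.* First run the algorithm on $x_1\le0$, $x_2\le0$ from $x^0=(-1,-1)$. By (2.3), $x_1^k=x_2^k<0$, and by (4.1) the iterates are bounded. Theorem 4.2 shows that $x^k\to0$ with eventually full steps. Put $A_k=-x_1^k/u_k$. A full step gives $A_{k+1}=-N(-A_k)$, so $A_k\to\infty$. Also $A_k^2h_k\to0$ by (4.1).

Set

$$
L=K+1,\qquad \mu=\frac1{64(L+1)^2},\qquad \eta=\min\Big\{\frac18,\frac{\sqrt{1-\alpha}}2\Big\}.
$$

Since $x_1^k$ is negative and tends to zero, we can choose $j$ with

$$
x_1^j=\max_{k\le j}x_1^k,\qquad A_j\ge\frac1{\mu\sqrt\kappa},\qquad A_j^2h_j\le\eta .
$$

Replace the system by

$$
c_1(x)=x_1\le0,\qquad c_2(x)=x_2+\tfrac12(x_1-x_1^j)_+^2\le0.\tag{5.4}
$$

Its Jacobian is nonsingular everywhere, and its iterates agree with the previous ones up to $z^j$. From now on all quantities refer to (5.4). Put $B_k=c_2(x^k)/u_k$ and $\tau_k=h_k/u_k$. When $A_k\ge0$, (2.4) gives

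$$
\max\{1,B_k\}\le\tau_k\le(B_k)_++L.\tag{5.5}
$$

*All later steps are full.* We prove by induction that, for $k\ge j$,

$$
x_1^j\le x_1^k<0,\qquad A_k\ge A_j,\qquad A_k^2h_k\le\eta,\qquad -A_k\le B_k\le A_k^2/\kappa.\tag{5.6}
$$

This holds at $k=j$, where $B_j=-A_j$. Assume it at $k$, omit the index, and mark values at the full trial step by a prime. Since $A\ge L$, we have

$$
A<A'=-N(-A)\le2A,\qquad \frac{u'}u=\kappa\tau h\le2A^2h\le\frac14 .
$$

Thus $x_1/2\le x_1'<0$, and $Au/2\le\Delta x_1\le Au$. The function $c_2$ is quadratic along the step, and $u'=\kappa u^2\tau^2$. Therefore

$$
B'=N(B)+\frac{(\Delta x_1)^2}{2u'}=N(B)+\xi\,\frac{A^2}{\kappa\tau^2}\quad\text{for some }\xi\in[\tfrac18,\tfrac12].\tag{5.7}
$$

It follows that $-A'\le B'\le A^2/(2\kappa)$. By (5.5),

$$
h'=\kappa h^2\tau'\le2A^2h^2\le2\eta h .
$$

The full step is accepted because $4\eta^2\le1-\alpha$. Also $(A')^2h'\le8\eta A^2h\le\eta$, which completes the induction.

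In particular, $x_1^k\to0$ and $h_k\to0$, and so $c_2(x^k)\to0$. The run converges, and Theorem 4.2 applies.

*The steps alternate.* Suppose that $k\ge j$ and $B_k\le1$. Then $\tau_k\le L+1$, and (5.7) gives

$$
B_{k+1}\ge\frac{A_k^2}{8(L+1)^2}-A_{k+1}\ge2\mu A_{k+1}^2-A_{k+1}\ge\mu A_{k+1}^2 .
$$

A second application of (5.7) gives

$$
B_{k+2}\le\frac1{2\kappa\mu^2A_{k+1}^2}\le1 .
$$

Since $B_j\le1$, we obtain $B_k\ge\mu A_k^2\ge A_k$ for $k=j+1,j+3,\dots$. At these indices $w_k\le u_k(1+A_k+B_k)\le3h_k$, so $e_k\le Ch_k$. Consequently

$$
e_{k+1}\ge|x_1^{k+1}|=\kappa A_{k+1}h_k^2\ge C^{-1}A_ke_k^2,\qquad h_k\ge u_kB_k\ge\kappa\mu A_k^2h_{k-1}^2 .
$$

Since $A_k\ge\nu_{k-j}\ge\nu_k-Kj$, these are the required bounds.

Finally, add $(\|x\|-R)_+^2$ to $c_2$, where $R>\sup_k\|x^k\|$. This preserves convexity, Lipschitz continuity of the gradient and the entire run. It also makes all level sets of $\psi$ bounded. □

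The loss of Q-quadratic convergence needs neither a tailored function nor a special starting point.

**Theorem 5.5.** *Apply Algorithm 3.1, with any light-tailed kernel and admissible parameters, to the half-disc*

$$
c_1(x)=x_1\le0,\qquad c_2(x)=\tfrac12(x_1^2+x_2^2-1)\le0 .
$$

*Every run with $h_k\to0$ converges, and its errors satisfy*

$$
\limsup_{k\to\infty}\frac{e_{k+1}}{\nu_k^{1/3}e_k^2}>0 .
$$

*Thus no such run converges Q-quadratically. For fixed $\sigma$, such runs exist whenever $\bar u$ is sufficiently small.*

*Proof.* The zeros of $c$ are $(0,\pm1)$, and $c'$ is nonsingular there. Existence follows from Theorem 4.1(ii). Every run is bounded, so Theorems 4.1(i) and 4.2 apply whenever $h_k\to0$.

Define $A_k,B_k,\tau_k$ as above, and let $k$ be large. The steps are full, so $A_{k+1}=-N(-A_k)$ and $A_k\asymp\nu_k$. Moreover, $B_k\ge-a_k\ge-CA_k$, and (5.5) holds.

Since $u_k\le|x_1^k|$, we have $w_k\le2\|c(x^k)\|$. Then (4.3) and $a_kh_k\to0$ give $\|r^k\|=o(\|c(x^k)\|)$. By (2.3), $\|\Delta x^k\|\ge C^{-1}\|c(x^k)\|\ge C^{-1}A_ku_k$. Therefore

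$$
B_{k+1}=N(B_k)+\frac{\|\Delta x^k\|^2}{2\kappa h_k^2}\ge\min\{B_k,0\}-K+\frac{A_k^2}{C\big(1+(B_k)_+\big)^2}.
$$

If $B_k\le0$, the right side is at least $C^{-1}A_k^2$. If $0<B_k\le A_k^{2/3}$, it is at least $C^{-1}A_k^{2/3}$. Hence, of any two consecutive large indices, one satisfies $B_k\ge C^{-1}A_k^{2/3}$.

At such an index, $e_{k+1}\ge\kappa A_{k+1}h_k^2\ge\kappa A_ku_k^2B_k^2$, while $e_k^2\le Cu_k^2(A_k^2+B_k^2)$. Thus

$$
\frac{e_{k+1}}{e_k^2}\ge\frac{A_kB_k^2}{C(A_k^2+B_k^2)}\ge C^{-1}A_k^{1/3}.\qquad\square
$$

To conclude, the residual of the algorithm of [1] can vanish on convex inequalities only if all of them become active. Within the class of Definition 3.1, no change of kernel, parameter rule or line search gives global convergence. When the algorithm approaches a point at which the constraint Jacobian has full row rank, it converges R-quadratically. The worst-case growth of $e_{k+1}/e_k^2$ is then exactly of order $\nu_k$, which is $\ln\ln(1/e_k)$ for the original kernel. We have not treated step sizes larger than one, local rates at rank-deficient limits, or local rates for kernels that are not light-tailed.

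## References

[1] L. Yang, Y. Chen and X. Tong, *Smoothing Newton-like method for the solution of nonlinear systems of equalities and inequalities*, Numer. Math. Theor. Meth. Appl., 2 (2009), pp. 224–236.

[2] S.M. Robinson, *Extension of Newton's method to nonlinear functions with values in a cone*, Numer. Math., 19 (1972), pp. 341–347.

[3] J. Burke and S.P. Han, *A Gauss-Newton approach to solving generalized inequalities*, Math. Oper. Res., 11 (1986), pp. 632–643.

[4] J.E. Dennis, M. El-Alem and K. Williamson, *A trust-region approach to nonlinear systems of equalities and inequalities*, SIAM J. Optim., 9 (1999), pp. 291–315.

[5] C. Chen and O.L. Mangasarian, *A class of smoothing functions for nonlinear and mixed complementarity problems*, Comput. Optim. Appl., 5 (1996), pp. 97–138.

[6] L. Qi, D. Sun and G. Zhou, *A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities*, Math. Program., 87 (2000), pp. 1–35.

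[7] Z.-H. Huang, Y. Zhang and W. Wu, *A smoothing-type algorithm for solving system of inequalities*, J. Comput. Appl. Math., 220 (2008), pp. 355–363.

[8] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang, *Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming*, arXiv:2604.04376, 2026.

[9] M.J.D. Powell, *A hybrid method for nonlinear equations*, in: P. Rabinowitz, ed., Numerical Methods for Nonlinear Algebraic Equations, Gordon and Breach, London, 1970, pp. 87–114.

[10] R.H. Byrd, M. Marazzi and J. Nocedal, *On the convergence of Newton iterations to non-stationary points*, Math. Program., 99 (2004), pp. 127–148.

[11] F. Jarre and Ph.L. Toint, *Simple examples for the failure of Newton's method with line search for strictly convex minimization*, Math. Program., 158 (2016), pp. 23–34.

[12] A. Wächter and L.T. Biegler, *Failure of global convergence for a class of interior point methods for nonlinear programming*, Math. Program., 88 (2000), pp. 565–574.

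[13] M.R. Garey and D.S. Johnson, *Computers and Intractability*, W.H. Freeman, San Francisco, 1979.

[14] X. Chen, L. Qi and D. Sun, *Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities*, Math. Comp., 67 (1998), pp. 519–540.
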